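# The Exact Communication Cost of Gaussian Linear Estimation with Private Orthogonally Invariant Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficient statistic memory approximate message passing (SS-MAMP) exchanges real vectors whose errors have L-banded covariance matrices. This paper finds the same structure in every finite-rate protocol for a distributed linear system, and uses it to determine how many bits estimation requires. A fixed number of terminals observe a Gaussian vector of length $N$ in Gaussian noise, through independent right-orthogonally-invariant matrices of bounded norm. Each matrix is known only to its terminal, and the estimate is computed from bits written on a shared board. As $N\to\infty$, the least number of nats per coordinate for mean square error $D$ is $\frac12\log\frac1D$ plus the least cost of reaching $D$ by a damped state evolution, where a step with damping factor $\theta$ costs $-\frac12\log(1-\theta)$. A quantized SS-MAMP attains this rate, and a strong converse holds for all protocols with any number of rounds. For identical spectra the rate is a one-dimensional integral. As a consequence, minimizing a sum of $L\ge2$ privately held quadratics of condition number $\kappa>1$ to squared distance $\varepsilon$ takes $\Omega\big((L+\sqrt{L\kappa})N\log\frac1\varepsilon\big)$ bits on a shared board, for small $\varepsilon$ and sufficiently large $N$.

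## I. Introduction

Consider $L$ noisy linear systems $y_j=A_jx+n_j$ that share an unknown vector $x\in\mathbb R^N$. Terminal $j$ holds $(A_j,y_j)$ and nothing else. The terminals write bits on a common board, and $x$ is to be estimated from the board. We ask for the least number of bits that yields a given mean square error (MSE), when $x$ is Gaussian, $L$ is fixed and $N\to\infty$. The budget is proportional to $N$, so the terminals can describe vectors to each other but cannot describe their matrices.

### A. Background

Approximate message passing (AMP) [1] solves large random linear systems by iterations that a scalar state evolution predicts. Orthogonal/vector AMP (OAMP/VAMP) [2], [3] and memory AMP (MAMP) [4] extend it to rotationally invariant matrices. In these algorithms, local processors take turns passing extrinsic estimates to one another.

Takeuchi [5] interpreted the optimized damping of [4] as the formation of a sufficient statistic. Liu, Huang and Kurkoski [6] developed this into SS-MAMP. They showed that each new message is sufficient for the earlier ones exactly when the error covariance is *L-banded*, meaning that its $(t,t')$ entry depends only on $\max(t,t')$. Convergence of state evolution follows, and further damping gains nothing.

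### B. Motivation and Related Works

An L-banded covariance is also the covariance of successively refined descriptions of a Gaussian source. This suggests reading SS-MAMP as a source code, and asking whether any exchange of messages can do better with the same number of bits. Known optimality theorems for AMP compare it with restricted classes, such as first order methods [7], [8] or low-degree polynomials [9]. Quantized multi-processor AMP [10] allocates rates within one given algorithm.

Three other lines of work are close to this question.

- *The CEO problem.* If every $A_j$ is a known multiple of the identity, the exact rate is due to Oohama [11] and to Prabhakaran, Tse and Ramchandran [12]. Interaction does not lower it [13].
- *Distributed statistics.* Lower bounds for interactive estimation, including regression, are known up to constant or logarithmic factors [14]–[16].
- *Distributed optimization.* Tsitsiklis and Luo [17] proved a bound of order $N\log\frac1\varepsilon$ bits. Bounds growing like $\sqrt\kappa\log\frac1\varepsilon$ were proved under span restrictions on the algorithm, for rounds in [18] and for unbiased compressors in [19].

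To our knowledge, neither the exact rate with private matrices nor a bit lower bound of this order for unrestricted protocols was known.

We borrow three ideas. The Fisher score of a transcript is used in [16]. A weak Gaussian observation is used to make a conditional covariance small in [20], [21]. Random spherical codes act like additive Gaussian noise [22], [23].

### C. Contributions

All results are for the model above, with Gaussian noise and independent right-orthogonally-invariant matrices of bounded norm.

- Every protocol with $O(N)$ bits has score vectors that behave like the messages of an SS-MAMP. They are orthogonal across terminals and L-banded in time (Lemma 3).
- The optimal rate is given by a damped OAMP/VAMP state evolution (Theorem 1). The converse restricts neither the encoders nor the number of rounds. The rate for each fixed speaking order is also determined.
- If all terminals have the same spectrum, with OAMP/VAMP transfer function $\gamma$, then for $D$ above the OAMP/VAMP fixed-point error the rate is
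$$\frac12\log\frac1D+\frac L2\int_0^{(1/D-1)/L}\frac{ds}{\gamma(1+(L-1)s)-s}$$
nats per coordinate (Corollary 2). The Gaussian CEO sum rate is the case of constant $\gamma$.
- The order $(L+\sqrt{L\kappa})N\log\frac1\varepsilon$ is a lower bound for all protocols for distributed quadratic minimization, when $\varepsilon$ is small and $N\to\infty$ (Corollary 3).

### D. Notation

We write $|a|$ for the Euclidean norm, $\langle a,b\rangle=a^{\rm T}b/N$ and $\|a\|^2=\langle a,a\rangle$. The Frobenius norm $\|\cdot\|_F$ is not normalized. Logarithms are natural. The relation $X\approx Y$ means that $X-Y\to0$ in probability, and "whp" means with probability tending to one.

## II. Preliminaries

This section specifies the model and the recursion in which the answer is expressed.

### A. Problem Formulation

**Assumption 1.** The vectors $x,n_1,\dots,n_L$ are independent and standard Gaussian, and are independent of the matrices. The number $L$ is fixed.

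**Assumption 2.** We have $A_j=O_j\Sigma_jV_j^{\rm T}$, where the $V_j$ are independent Haar orthogonal matrices, independent of the orthogonal matrices $O_j$. The diagonal matrix $\Lambda_j=\Sigma_j^{\rm T}\Sigma_j$ is deterministic, with entries in a fixed interval $[0,\bar\lambda]$. Their empirical law converges to some $\mu_j\ne\delta_0$.

Noise variances are absorbed into the $A_j$. Independent random spectra that satisfy these conditions almost surely, such as those of IID Gaussian matrices with proportional dimensions, are covered by conditioning.

Put $W_j=A_j^{\rm T}A_j$. After rotating $y_j$ and adding or removing coordinates of pure noise, we may take $A_j=\Lambda_j^{1/2}V_j^{\rm T}$. The data of terminal $j$ are then $\mathcal D_j=(V_j,y_j)$.

**Definition 1 (Protocol).** A protocol of rate $R$ writes at most $B=\lfloor NR/\log2\rfloor$ bits on a board. The current board determines who writes next. Each bit is a measurable function of the writer's data and the board, and the estimate $\hat x$ is a function of the final board. All of these rules may use randomness independent of the signal and the data.

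### B. Damped State Evolution

For $p\ge1$ define
$$e_j(p)=\int\frac{\mu_j(d\lambda)}{p+\lambda},\qquad \gamma_j(p)=\frac1{e_j(p)}-p,\qquad a_{j,p}(\lambda)=\frac1{(p+\lambda)e_j(p)}.\tag{1}$$
Here $e_j(p)$ is the MSE of terminal $j$ under a white prior of precision $p$, and $\gamma_j(p)$ is the extrinsic precision of OAMP/VAMP. Note that $\int a_{j,p}\,d\mu_j=1$.

**Lemma 1.** The function $\gamma_j$ is positive, nondecreasing and concave. For all $p,p'\ge1$,
$$\int\big[\lambda\,a_{j,p}a_{j,p'}+p'(a_{j,p}-1)(a_{j,p'}-1)\big]d\mu_j=\gamma_j(p').\tag{2}$$

*Proof.* The left side of (2) equals $\int a_{j,p}a_{j,p'}(\lambda+p')d\mu_j-p'=1/e_j(p')-p'$. By Cauchy–Schwarz, $\gamma_j(p)$ is the minimum of $\int[\lambda a^2+p(a-1)^2]d\mu_j$ over functions $a$ of mean one. It is therefore a minimum of nondecreasing affine functions of $p$. It is positive because $e_j(p)<1/p$. ∎

**Definition 2 (Schedule).** A schedule is a finite list of steps $(i,\theta)$ with $1\le i\le L$ and $0\le\theta<1$. Starting from $s_1=\dots=s_L=0$, the step $(i,\theta)$ performs
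$$s_i\leftarrow(1-\theta)s_i+\theta\,\gamma_i(p_i),\qquad p_i=1+\sum_{j\ne i}s_j.\tag{3}$$
The *cost* of the schedule is the sum of $-\frac12\log(1-\theta)$ over its steps. The schedule *reaches* $D$ if $1+\sum_js_j\ge1/D$ at the end.

By Lemma 1, the inequalities $s_j<\gamma_j(p_j)$ hold throughout, so no $s_j$ ever decreases. With $\inf\emptyset=\infty$, set
$$R(D)=\tfrac12\log\tfrac1D+\inf\{\text{cost of a schedule that reaches }D\}.\tag{4}$$

## III. Scores of a Protocol and L-Banded Matrices

In this section we attach vectors to an arbitrary deterministic protocol of rate $R$, under Assumptions 1–2. We pad the protocol to exactly $B$ bits and write $\Pi_t$ for the board after $t$ bits. All estimates are uniform over such protocols.

### A. Scores

Let $v=1/(2\bar\lambda)$ and $K=\lceil\log\log N\rceil$. Split the noise as $n_j=A_jb_j+n_j'$, with independent $b_j\sim\mathcal N(0,vI)$ and $n_j'\sim\mathcal N(0,I-v\Lambda_j)$. Then $\mathcal D_j$ depends on $x$ only through $x+b_j$.

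For the analysis only, draw independent $\tau_j$ uniformly from $[0,K^{-1/2}]$. Let $o_j$ be $\sqrt{\tau_j}\,b_j$ plus fresh standard Gaussian noise. Given $(\tau_j,o_j)$, the vector $b_j$ is Gaussian with some mean $\bar b_j$ and covariance $v_jI$, where $v_j=v/(1+\tau_jv)\to v$.

Let $\mathcal F_t$ be generated by $x$, $\Pi_t$ and all the pairs $(\tau_j,o_j)$. Define
$$\beta_j=\frac{b_j-\bar b_j}{v_j},\quad S_j(t)={\rm E}\{\beta_j|\mathcal F_t\},\quad C_j(t)={\rm Cov}\{\beta_j|\mathcal F_t\},\quad s_j(t)=\|S_j(t)\|^2 .$$
We call $S_j(t)$ the *score* of terminal $j$. The prior has score $S_0(t)=-x$, and we set $s_0(t)=1$. Finally, for $1\le i\le L$,
$$U_i(t)=\sum_{0\le j\le L,\ j\ne i}S_j(t),\qquad w_i={\rm E}\{\beta_i|\mathcal F_0,\mathcal D_i\}.$$

For a board $\pi$, let $E_j(\pi)$ be the set of data that are consistent with the bits terminal $j$ wrote in $\pi$. Put $F_j(\pi)={\rm P}\{\mathcal D_j\in E_j(\pi)|\mathcal F_0\}$.

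**Lemma 2.**

(a) We have ${\rm P}\{\Pi_t=\pi|\mathcal F_0\}=\prod_jF_j(\pi)$. Given $\mathcal F_t$, the pairs $(b_j,\mathcal D_j)$ are independent. The $j$th pair has its law given $\mathcal F_0$, conditioned on $\mathcal D_j\in E_j(\Pi_t)$.

(b) The score $S_j(t)$ is a martingale that starts at $0$ and moves only when terminal $j$ writes. It is a function of $(x,\Pi_t,\tau_j,o_j)$ and is smooth in $x$, with Jacobian $H_j(t)=C_j(t)-I/v_j$.

(c) We have ${\rm E}\|C_j(t)\|_F^2=O(N\sqrt K)$ if $t$ is deterministic, or is a stopping time defined without using $(\tau_j,o_j)$.

(d) Given $\mathcal F_0$, the matrix $V_i$ is Haar, and $V_i^{\rm T}w_i$ is independent of it with law $\mathcal N\big(0,\Lambda_i(I-(v-v_i)\Lambda_i)^{-1}\big)$.

*Proof.* The pairs $(b_j,\mathcal D_j)$ are independent given $\mathcal F_0$, and $\{\Pi_t=\pi\}=\bigcap_j\{\mathcal D_j\in E_j(\pi)\}$. This proves (a).

The function $F_j(\pi)$ is the convolution of $u\mapsto{\rm P}\{\mathcal D_j\in E_j(\pi)\,|\,x+b_j=u\}$ with the $\mathcal N(0,v_jI)$ density, evaluated at $x+\bar b_j$. Differentiating the Gaussian kernel gives $\nabla\log F_j=S_j$ and $\nabla^2\log F_j=H_j$. Together with (a), this proves (b).

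For (c), condition on $x$, on the board up to time $t$, and on the pairs $(\tau_k,o_k)$ with $k\ne j$. When a vector is observed in Gaussian noise at signal-to-noise ratio $\tau$, its total minimum MSE has derivative $-{\rm E}\|{\rm Cov}\|_F^2$ in $\tau$ [24]. Integrating over $\tau_j$ gives ${\rm E}\|{\rm Cov}\{b_j|\mathcal F_t\}\|_F^2\le Nv\sqrt K$.

For (d), given $\mathcal F_0$ and $V_i$, the vector $\tilde n=y_i-A_i(x+\bar b_i)$ has law $\mathcal N(0,I-(v-v_i)\Lambda_i)$. Gaussian conditioning gives $w_i=A_i^{\rm T}(I-(v-v_i)\Lambda_i)^{-1}\tilde n$. ∎

### B. L-Banded Structure

The *checkpoints* are $B$ and the multiples of $K$ below $B$.

**Lemma 3 (Scores Are L-Banded).** Let $1\le i\le L$ and $0\le j,k\le L$. Let $g$ be continuous on $[0,\bar\lambda]$, and put $\bar g=\int g\,d\mu_i$. Uniformly over checkpoints $t'\le t$,
$$\langle S_k(t),S_j(t')\rangle\approx\mathbf 1\{k=j\}\,s_j(t'),\tag{5}$$
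$$\langle w_i+U_i(t),\,g(W_i)S_j(t')\rangle\approx\bar g\,s_j(t'),\tag{6}$$
$$\langle w_i,\,g(W_i)S_j(t)\rangle\approx0\quad\text{if }j\ne i.\tag{7}$$
Moreover, $\max_ts_i(t)\le2/v$ whp. If $\|\hat x\|\le3$, then
$$\Big\langle\sum_{j=0}^LS_j(B),\ \hat x-x\Big\rangle\approx1.\tag{8}$$

*Proof.* See Appendix A. ∎

By (5), the vectors $x+S_j(t)/s_j(t)$ have error covariances $1/s_j(\max(t,t'))$ whenever these precisions stay away from zero. This is the L-banded form of [6].

The next corollary says that the OAMP/VAMP message formed from the other scores extends this L-banded sequence.

**Corollary 1.** Let $p=1+\sum_{1\le j\ne i}s_j(t)$, $a=a_{i,p}$ and
$$\xi_i(t)=a(W_i)w_i+(a(W_i)-I)U_i(t).\tag{9}$$
Uniformly over checkpoints $t'\le t$, we have $\|\xi_i(t)\|^2\approx\gamma_i(p)$ and $\langle\xi_i(t),S_i(t')\rangle\approx s_i(t')$.

*Proof.* All vectors have bounded norm whp. Hence Lemma 3 holds uniformly over compact families of functions $g$, and $g$ may depend on $p$.

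The second claim is (6) with $g=a$, minus (5). For the first, Lemma 2(d) gives $\langle w_i,g(W_i)w_i\rangle\approx\int\lambda g\,d\mu_i$. Equations (6) and (7) give $\langle w_i,g(W_i)U_i\rangle\approx0$ and $\langle U_i,g(W_i)U_i\rangle\approx\bar gp$. Expand the square in (9) and apply (2). ∎

A few bits can change a score greatly, for example by completing a hash value. The following lemma shows that two terminals cannot do so at almost the same time.

**Lemma 4 (One Jump at a Time).** Fix $\eta>0$. Whp, for every pair of consecutive checkpoints $t'<t$, at most one terminal $j$ has $\|S_j(t)-S_j(t')\|>3\sqrt\eta$.

*Proof.* For each terminal $i$, mark time $0$. Then repeatedly mark the first time at which $S_i$ is more than $\sqrt\eta$ away from its value at the preceding mark. Since $S_i$ is a martingale, the expected number of marks is $O(1/\eta)$.

Let $m$ be the $k$th mark of $i$, with all times truncated at $B$, and let $j\ne i$. By Lemma 2(b), $m$ is a stopping time defined without $(\tau_j,o_j)$. Given $\mathcal F_m$, the increment $S_j(m+K)-S_j(m)$ takes at most $2^K$ values. Its covariance therefore has rank at most $2^K$, and it is dominated by $C_j(m)$. Doob's inequality and Lemma 2(c) give
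$${\rm E}\max_{u\le K}\|S_j(m+u)-S_j(m)\|^2\le\frac{4\cdot2^K}{N}\,{\rm E}\|C_j(m)\|_F\to0 .$$
The number of marks is tight. So whp, during the $K$ steps after any mark of any terminal, every other score moves by at most $\sqrt\eta$.

If $(t',t]$ contains no mark, every score moves by at most $2\sqrt\eta$. Otherwise, let $i$ own the first mark in this interval. Each other score moves by at most $2\sqrt\eta$ up to that mark and by at most $\sqrt\eta$ after it. ∎

## IV. Quantized SS-MAMP and Its Optimality

We first turn a schedule into a protocol. We then use Section III to turn any protocol into a schedule.

### A. Quantized SS-MAMP Construction

Fix a schedule, omitting steps with $\theta=0$. The board determines vectors $h_1,\dots,h_L$, initially zero, and the estimate
$$\hat x=d\sum_jh_j,\qquad d=\Big(1+\sum_js_j\Big)^{-1}.$$
Consider a step $(i,\theta)$. Write $p=p_i$ and $e=e_i(p)$, and let primes denote values after the step, so that $e<d'<d$.

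1. Terminal $i$ computes $\tilde x=(pI+W_i)^{-1}\big(A_i^{\rm T}y_i+\sum_{j\ne i}h_j\big)$.
2. A fresh shared codebook contains $\lceil\exp(N\rho)\rceil$ independent uniform points of the sphere $\|c\|^2=d-d'$, where $\rho=\frac12\log\frac{d-e}{d'-e}$. Terminal $i$ writes the index of the codeword $c$ nearest to $\tilde x-\hat x$.
3. Everyone sets $\hat x'=\hat x+c$ and $h_i'=\hat x'/d'-\sum_{j\ne i}h_j$.

Equation (3) reads $1/d'=(1-\theta)/d+\theta/e$. It follows that
$$\rho=\tfrac12\log(d/d')-\tfrac12\log(1-\theta).\tag{10}$$

**Lemma 5 (State Evolution of Quantized SS-MAMP).** Suppose that Assumptions 1–2 hold. After every step, $\|\hat x-x\|^2\approx d$. The errors of the messages $h_j/s_j$, for $s_j>0$, are asymptotically orthogonal across terminals and L-banded in time.

*Proof.* See Appendix B. ∎

### B. The Exact Rate

**Theorem 1.** Suppose that Assumptions 1–2 hold, and let $0<D<1$.

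(a) If $R>R(D)$, some quantized SS-MAMP has rate at most $R$ for large $N$ and satisfies $\|\hat x-x\|^2\approx D$.

(b) If $R<R(D)$ and $0<D'<D$, then ${\rm P}\{\|\hat x-x\|^2\le D'\}\to0$ uniformly over all protocols of rate $R$.

(c) Fix a finite speaking order $i_1,\dots,i_T$, independent of $N$. Parts (a) and (b) remain true if protocols must send $T$ messages in this order and the schedules in (4) must follow the same order.

*Proof.* For (a), choose a schedule that reaches $D$ at cost less than $R-\frac12\log\frac1D$. Stop it when it first reaches $D$, and reduce its last $\theta$ so that $d=D$. Sum (10) over the steps and apply Lemma 5.

For (b), it suffices to treat deterministic protocols. We may assume $\|\hat x\|\le3$, since a larger output fails whenever $\|x\|\le2$. Fix a small $\eta>0$. Put $\ell=\max_j\gamma_j'(1)$, which is a Lipschitz constant for every $\gamma_j$, and $c_1=11L\ell+1$.

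*Step 1: Extracting a schedule.* For each terminal keep a stored score $S_j^\circ$, initially zero, and let $s_j^\circ=\|S_j^\circ\|^2$. Visit the checkpoints in order. At checkpoint $t$, update one by one the terminals with $s_i(t)-s_i^\circ>\eta$, taking the largest difference first. To update terminal $i$, define
$$\Delta=S_i(t)-S_i^\circ,\qquad\zeta=\xi_i(t)-S_i^\circ,\qquad\delta=s_i(t)-s_i^\circ,$$
$$p^\circ=1+\sum_{j\ne i}s_j^\circ,\qquad\theta=\frac{\delta}{\gamma_i(p^\circ)+c_1\eta-s_i^\circ},\tag{11}$$
and then store $S_i(t)$. The list of pairs $(i,\theta)$ is $\mathcal F_B$-measurable. Whp it has at most $k_0=2L/(v\eta)$ entries.

By (5) and Lemma 4, whp at most one difference $s_j(t)-s_j^\circ$ exceeds $11\eta$ on arrival at any checkpoint, and that terminal is updated first. Hence the precision $p$ of Corollary 1 satisfies $p\le p^\circ+11L\eta$ at every update. The denominator in (11) therefore exceeds $\gamma_i(p)-s_i^\circ$ by at least $\eta$.

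By (5) and Corollary 1,
$$\|\Delta\|^2\approx\delta,\qquad\langle\zeta,\Delta\rangle\approx\delta,\qquad\|\zeta\|^2\approx\gamma_i(p)-s_i^\circ .$$
All these quantities are bounded, and $\delta>\eta$. So there is a constant $c_2=c_2(\eta)>0$ such that whp, at every update,
$$0<\theta<1,\qquad\cos\angle(\zeta,\Delta)\ge\sqrt\theta+c_2.\tag{12}$$

*Step 2: Bounding the cost of one terminal.* Fix $i$ and number its updates $l=1,\dots,k$. Let $U_l$ be the vector $U_i(t)$ at update $l$, and put
$$J_i=-\tfrac12\sum_l\log(1-\theta_l),\qquad r_i=-\tfrac1N\log F_i(\Pi_B).$$
We claim that whp
$$(N-2k_0-1)J_i\le Nr_i+\sqrt N.\tag{13}$$

The vectors $U_1,\Delta_1,\dots,U_k,\Delta_k$ are $\mathcal F_B$-measurable. By (5), whp each $\Delta_l$ has inner product at most $\epsilon_N$ in absolute value with each of its predecessors in this list, for some deterministic positive $\epsilon_N\to0$.

To avoid a nearly singular Gram matrix, add a perturbation of norm $\sqrt{\epsilon_N}$ to each vector in the list. Choose the perturbations $\mathcal F_B$-measurably, orthogonal to the list and to one another. The off-diagonal inner products do not change, and the Gram matrix becomes at least $\epsilon_NI$. The projection of the perturbed $\Delta_l$ on the span of its predecessors then has squared norm $O(\epsilon_N)$.

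Let $\Delta_l^\perp$ be what remains after removing this projection. Let $\tilde\zeta_l$ be $\zeta_l$ computed from the perturbed vectors, using (9) and $S_i^\circ=\sum_{m<l}\Delta_m$. By (12), the event
$$\mathcal A=\{\cos\angle(\tilde\zeta_l,\Delta_l^\perp)\ge\sqrt{\theta_l}\ \text{ for all }l\}$$
holds whp.

Now hold the $\mathcal F_B$-measurable objects fixed, and draw $\mathcal D_i$ from its law given $\mathcal F_0$. Reveal $V_i^{\rm T}w_i$ first. Then reveal the images under $V_i^{\rm T}$ of the perturbed vectors, in order.

Since $V_i^{\rm T}a(W_i)=a(\Lambda_i)V_i^{\rm T}$, the vector $V_i^{\rm T}\tilde\zeta_l$ is known just before the image of $\Delta_l$ is revealed. By Lemma 2(d), the direction of $V_i^{\rm T}\Delta_l^\perp$ is at that moment uniform in a subspace of dimension $n\ge N-2k_0$. A spherical cap of cosine $\sqrt\theta$ in $\mathbb R^n$ has measure at most $(1-\theta)^{(n-1)/2}$. Thus $\mathcal A$ has probability at most $\exp(-(N-2k_0-1)J_i)$ in this experiment.

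By Lemma 2(a), the true law of $\mathcal D_i$ given $\mathcal F_B$ has density at most $\exp(Nr_i)$ with respect to the law just used. So the probability that $\mathcal A$ holds while (13) fails is at most $\exp(-\sqrt N)$. This proves the claim.

*Step 3: Counting boards.* By Lemma 2(a), the realized board has probability $\exp(-N\sum_ir_i)$ given $\mathcal F_0$. There are at most $\exp(NR)$ boards. A ball of radius $\sqrt{ND'}$ has volume at most $(2\pi{\rm e}D')^{N/2}$. On the set $\|x\|^2\ge1-\eta$, the Gaussian density is at most $(2\pi)^{-N/2}\exp(-N(1-\eta)/2)$. Summing over boards gives, for any $r$,
$${\rm P}\Big\{\|\hat x-x\|^2\le D',\ \|x\|^2\ge1-\eta,\ \sum_ir_i\ge r\Big\}\le\exp\Big(N\big[R-r+\tfrac\eta2-\tfrac12\log\tfrac1{D'}\big]\Big).$$
Take $r=R-\frac12\log\frac1{D'}+\eta$ and use (13). Outside an event of vanishing probability, $\|\hat x-x\|^2\le D'$ implies
$$\sum_iJ_i\le R-\tfrac12\log\tfrac1{D'}+2\eta.\tag{14}$$

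*Step 4: The schedule reaches $D$.* Suppose that $\|\hat x-x\|^2\le D'$. By (5), (8) and Cauchy–Schwarz, whp $1+\sum_{j\ge1}s_j(B)\ge1/D'-\eta$. The final stored values therefore satisfy
$$1+\sum_js_j^\circ\ge1/D'-(L+1)\eta .$$

By (11), the stored values follow (3) with $\gamma_i+c_1\eta$ in place of $\gamma_i$. Run the exact recursion (3) with the same steps, and let $Z=\sum_j|s_j^\circ-s_j|$. One step increases $Z$ by at most $\theta(\ell Z+c_1\eta)$. By (14), the sum of all the $\theta$ is at most $2R+1$ when $\eta\le1/4$. Hence at the end
$$Z\le c_1\eta\,(2R+1)\exp(\ell(2R+1)).$$

For sufficiently small $\eta$, the schedule therefore reaches $D$. Then (14) gives $R(D)\le R+2\eta$, which is false for small $\eta$. So the event $\|\hat x-x\|^2\le D'$ has vanishing probability, and (b) is proved.

For (c), the construction in (a) respects the order. In the converse, let $t$ count messages and make every $t$ a checkpoint. The proofs of Lemmas 2 and 3 are unchanged, and Lemma 4 is immediate. A terminal can be updated only directly after its own message, so the extracted schedule follows the given order, with $\theta=0$ at the unused turns. ∎

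**Remark 1.** The proof of (a) needs only that $x$ is independent of the matrices and noises, and that $\|x\|^2\approx1$. Thus $R(D)$ suffices for every IID prior of unit power, and the Gaussian prior is least favorable. For a particular non-Gaussian prior, fewer bits may suffice.

**Remark 2.** The recursion (3) is monotone in the state and in $\theta$. By (c), no protocol with $O(N)$ bits and a fixed speaking order has a smaller limiting error than undamped OAMP/VAMP run in that order.

### C. Identical Spectra and Distributed Optimization

Suppose that all $\mu_j$ are equal, and write $\gamma=\gamma_j$. The function
$$\Gamma(s)=\gamma(1+(L-1)s)-s$$
is concave. It is positive at $0$ and eventually negative, because $\gamma\le\bar\lambda$. Let $s_*$ be its unique positive zero, and let $D_*=1/(1+Ls_*)$ be the OAMP/VAMP fixed-point error.

**Corollary 2.** Suppose that Assumptions 1–2 hold with identical $\mu_j$. Then $R(D)=\infty$ for $D\le D_*$, and
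$$R(D)=\frac12\log\frac1D+\frac L2\int_0^{(1/D-1)/L}\frac{ds}{\Gamma(s)},\qquad D_*<D<1.\tag{15}$$

*Proof.* See Appendix C. ∎

The infimum in (4) is approached by letting the terminals take turns with small damping factors. If $\mu_j=\delta_\lambda$, then $\gamma\equiv\lambda$ and (15) is the CEO sum rate of [11], [12].

For a second example, take $L=2$ and $\mu_j=\frac12\delta_0+\frac12\delta_\lambda$. With $\chi=\sqrt{1+2\lambda}$, we get $D_*=1/\chi$ and
$$R(D)=\frac12\log\frac1D+\frac{(\chi+1)^2}{4\chi}\log\frac{\chi-1}{\chi-1/D}+\frac{(\chi-1)^2}{4\chi}\log\frac{\chi+1/D}{\chi+1}.$$

**Corollary 3.** Fix $L\ge2$, $\kappa>1$ and $\varepsilon>0$. Let terminal $j$ hold $f_j(u)=\frac12u^{\rm T}Q_ju-q_j^{\rm T}u$ on $\mathbb R^N$, where $I\preceq Q_j\preceq\kappa I$ and the minimizer $u_*$ of $\sum_jf_j$ satisfies $|u_*|\le1$.

Suppose that a randomized protocol writes at most $B_N$ bits, and that on every such input the board determines a point $\hat u$ with $|\hat u-u_*|^2\le\varepsilon$ with probability at least $2/3$. Then
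$$\liminf_{N\to\infty}\frac{B_N}N\ge\frac{L+\sqrt{(L-1)(\kappa-1)}}4\,\log_2\frac{c_0}\varepsilon,$$
where $c_0>0$ depends only on $L$ and $\kappa$.

*Proof.* See Appendix C. ∎

## V. Conclusion

For a Gaussian signal observed through private orthogonally invariant matrices, the scores of every finite-rate protocol have the orthogonality and the L-banded covariance of SS-MAMP. This reduces the choice of a protocol to the choice of a damping schedule, and gives the exact rate in the large system limit.

The achieving scheme searches codebooks of exponential size, so it is optimal in communication only. The exact rate for a given non-Gaussian prior, or for a number of terminals growing with $N$, is not determined here.

## Appendix A: Proof of Lemma 3

We use two published facts.

- *Second order Stein formula* [25]. Let $x$ be Gaussian with covariance $cI$, and let $\psi$ be the gradient of its log-density. If a smooth map $\phi$ and its Jacobian are square integrable, then
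$${\rm E}(\psi^{\rm T}\phi+{\rm div}\,\phi)^2\le{\rm E}|\phi|^2/c+{\rm E}\|\nabla\phi\|_F^2.\tag{16}$$
- *Concentration* [26, Thm. 5.17]. If $f$ is $1$-Lipschitz on $SO(N)$ for the Frobenius norm, then under Haar measure ${\rm P}\{|f-{\rm E}f|\ge u\}\le2\exp(-(N-2)u^2/24)$.

Call a family $Y_t$ indexed by checkpoints *negligible* if ${\rm E}\max_t|Y_t|=o(N)$. For such a family and any filtration $\mathcal G_t$, Doob's maximal inequality gives
$$\max_{t,t'}\tfrac1N\big|{\rm E}\{Y_{t'}|\mathcal G_t\}\big|\approx0.\tag{17}$$
There are $O(N/K)$ checkpoints. With $H_0=-I$, Lemma 2(c) therefore gives
$$\sum_t\big(N+{\rm E}\|H_j(t)\|_F^2\big)=O(N^2/\sqrt K)=o(N^2).\tag{18}$$

### A. Norms and Orthogonality

For $j\ge1$, the variable $|\beta_j|^2-N/v_j$ has second moment $O(N)$. By Doob's $L^2$ inequality, its conditional expectations given $\mathcal F_t$ form a negligible family. They are equal to
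$${\rm tr}\,H_j(t)+Ns_j(t).\tag{19}$$
Since ${\rm tr}\,H_j\ge-N/v_j$, the bound $\max_ts_j(t)\le2/v$ follows. For $j=0$, the expression (19) is zero.

Put $\beta_0=-x$ and let $j\ne i$. By Lemma 2(a),
$$w_i^{\rm T}g(W_i)S_j(t)={\rm E}\{w_i^{\rm T}g(W_i)\beta_j\,|\,\mathcal F_t,\mathcal D_i\}.$$
The variable inside has second moment $O(N)$. For $j\ge1$ this holds because, given $\mathcal F_0$, the vector $\beta_j$ is a centered isotropic Gaussian independent of $\mathcal D_i$. For $j=0$ it follows from Lemma 2(d). So this family is also negligible, which proves (7).

Now take $g=1$ and apply (17), using ${\rm E}\{w_i|\mathcal F_t\}=S_i(t)$. This proves (5) for $k\ne j$ and $k\ge1$. The case $k=0\ne j$ follows by symmetry, because $S_0$ does not depend on time.

### B. Decoupling the Jacobians from the Matrices

Let $M=g(W_i)-\frac1N{\rm tr}\,g(W_i)\cdot I$, and put
$$Y=\max_t\frac{|{\rm tr}(MH_j(t))|}{\|H_j(t)\|_F},$$
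with $0/0=0$. For a fixed matrix $H$ with $\|H\|_F=1$, the map $V_i\mapsto{\rm tr}(MH)$ has mean zero and a bounded Lipschitz constant. It is unchanged when a column of $V_i$ changes sign, so the concentration inequality applies.

Hence, if $V_i$ were independent of $\mathcal F_B$, we would have ${\rm E}\exp(cNY^2)=O(N)$ for some constant $c>0$. In fact $V_i$ is independent of $\mathcal F_0$, so its mutual information with $\mathcal F_B$ is at most $NR$. The Donsker–Varadhan inequality gives
$$cN\,{\rm E}Y^2\le NR+O(\log N).$$

By Cauchy–Schwarz and (18), the family ${\rm tr}(MH_j(t))$ is negligible. Together with (19), this shows that
$${\rm tr}\big(g(W_i)H_j(t)\big)+N\bar g\,s_j(t)\quad\text{is negligible.}\tag{20}$$

### C. Integration by Parts

Condition on $x+b_k$, $\mathcal D_k$, $\tau_k$ and $o_k$ for all $k\ge1$. This fixes the matrices and the board. The conditional law of $x$ is Gaussian with precision $1+\sum_k1/v_k$, and the gradient of its log-density is $\psi=\sum_{k=0}^L\beta_k$.

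Apply (16) to $\phi=g(W_i)S_j(t)$, whose Jacobian is $g(W_i)H_j(t)$, and sum over the checkpoints. By (18) and (20),
$$\psi^{\rm T}g(W_i)S_j(t)-N\bar g\,s_j(t)\quad\text{is negligible.}\tag{21}$$

By Lemma 2(a), ${\rm E}\{\psi|\mathcal F_t,\mathcal D_i\}=w_i+U_i(t)$. So (17) and (21) prove (6). Similarly, ${\rm E}\{\psi|\mathcal F_t\}=\sum_kS_k(t)$. Taking $g=1$ gives $\sum_k\langle S_k(t),S_j(t')\rangle\approx s_j(t')$, which proves the remaining case $k=j$ of (5).

Finally, (16) with $\phi=\hat x-x$ gives ${\rm E}(\psi^{\rm T}(\hat x-x)-N)^2=O(N)$. Conditioning on $\mathcal F_B$ proves (8). ∎

## Appendix B: Proof of Lemma 5

### A. Limits of Inner Products

Write $A_j^{\rm T}n_j=W_j^{1/2}\nu_j$, where $\nu_j=V_jn_j$ is standard Gaussian and independent of the matrices. Each step will also produce a fresh standard Gaussian vector $z$. Call $x$, the $\nu_j$ and these vectors $z$ *roots*.

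A *word* is a vector
$$g_1(W_{j_1})\cdots g_m(W_{j_m})\,\omega,\qquad m\ge0,$$
where $\omega$ is a root, adjacent indices differ, and each $g_l$ is continuous with $\int g_l\,d\mu_{j_l}=0$. If $m\ge1$, the *type* of the word is $j_1$. The root $x$ has type $0$, the root $\nu_j$ has type $j$, and $z$ has the type of the terminal that produced it.

The matrices $W_j$ are asymptotically free [27], and the roots are independent isotropic vectors. Hence two words with the same root and the same index sequence have limiting inner product $\prod_l\int g_lg_l'\,d\mu_{j_l}$. All other pairs have limit zero. In particular, words of different types are asymptotically orthogonal.

The construction is invariant in law under a common rotation. So $x$ may be taken isotropic also in the setting of Remark 1.

### B. Induction over the Steps

Put $G_j=h_j-s_jx$. We show that, up to errors of vanishing norm, $G_j$ is a linear combination of words of type $j$. We also show that for steps $t'\le t$,
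$$\langle G_j(t),G_j(t')\rangle\approx s_j(t').\tag{22}$$
These two claims imply the lemma, because $\hat x-x=d(\sum_jG_j-x)$. Both hold initially.

Consider a step $(i,\theta)$, with $a=a_{i,p}$. Define
$$u=-x+\sum_{j\ne i}G_j,\qquad\xi=a(W_i)W_i^{1/2}\nu_i+(a(W_i)-I)u .$$
Then $\tilde x-x=e(u+\xi)$ and $\hat x-x=d(u+G_i)$. The vector $u$ contains no word of type $i$, so $\xi$ consists of words of type $i$. None of these is a bare root $z$.

Let $\xi^*,u^*,p^*$ belong to this turn or an earlier turn of terminal $i$. By (22), $\langle u,u^*\rangle\approx p^*$. Therefore (2) gives $\langle\xi,\xi^*\rangle\approx\gamma_i(p^*)$.

The earlier steps obey (3) and (24) below. So each past $G_i(t')$ is, apart from roots $z$, a linear combination of the vectors $\xi^*$, and $s_i(t')$ is the same combination of the numbers $\gamma_i(p^*)$. Consequently
$$\|\xi\|^2\approx\gamma_i(p),\qquad\langle\xi,G_i(t')\rangle\approx s_i(t').\tag{23}$$
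It follows that
$$\|\tilde x-\hat x\|^2\approx e^2(p+\gamma_i(p))+(d^2-2ed)(p+s_i)=d-e .$$

The squared cosine between $\tilde x-\hat x$ and the nearest codeword converges to $\alpha=1-\exp(-2\rho)=(d-d')/(d-e)$ [22]. By symmetry, the component of the codeword orthogonal to $\tilde x-\hat x$ has a uniform direction. So, up to an error of vanishing norm,
$$c=\alpha(\tilde x-\hat x)+\sqrt{(1-\alpha)(d-d')}\;z$$
for a fresh standard Gaussian vector $z$. Since $\theta=\alpha e/d'$ and $1-\theta=(1-\alpha)d/d'$, the update becomes
$$G_i'=(1-\theta)G_i+\theta\xi+\sqrt{\theta(1-\theta)(\gamma_i(p)-s_i)}\;z.\tag{24}$$

This vector has type $i$. By (22) and (23), $\langle G_i',G_i(t')\rangle\approx s_i(t')$ for every earlier $t'$. Also,
$$\|G_i'\|^2\approx(1-\theta^2)s_i+\theta^2\gamma_i(p)+\theta(1-\theta)(\gamma_i(p)-s_i)=s_i'.$$
This completes the induction. ∎

## Appendix C: Proofs of Corollaries 2 and 3

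### A. Proof of Corollary 2

Interpolate a schedule to a path on which one coordinate increases at a time. Put
$$\sigma=\sum_js_j,\qquad\varphi(\sigma,u)=\frac1{\gamma(1+\sigma-u)-u}.$$
The cost of the schedule is $\frac12\int\sum_j\varphi(\sigma,s_j)\,ds_j$.

The denominator of $\varphi$ decreases in $u$ and is positive at $u=\max_js_j$. It is therefore positive on $[0,\max_js_j]$. In particular $\sigma/L<s_*$, so no schedule reaches $D_*$.

On this interval $\varphi$ increases in $u$. Moreover, $\partial_\sigma\varphi=-\gamma'(1+\sigma-u)\varphi^2$ is nonincreasing in $u$, by Lemma 1. Since $\sum_j(s_j-\sigma/L)=0$, these two facts give
$$\Phi:=\sum_j\int_{\sigma/L}^{s_j}\varphi(\sigma,u)\,du\ge0,\qquad\sum_j\int_{\sigma/L}^{s_j}\partial_\sigma\varphi(\sigma,u)\,du\le0.$$
Differentiating $\Phi$ along the path, we obtain
$$\sum_j\varphi(\sigma,s_j)\,ds_j\ge d\Phi+\varphi(\sigma,\sigma/L)\,d\sigma .$$
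Initially $\Phi=0$. Integration shows that $R(D)$ is at least the right side of (15).

Conversely, let the terminals take turns raising their $s_j$ by equal small amounts. The function $\Gamma$ is bounded away from zero on $[0,(1/D-1)/L]$, so these are valid schedules. Their costs converge to the integral term in (15). ∎

### B. Proof of Corollary 3

Take $\lambda=(\kappa-1)/L$, and let each $\Lambda_j$ have $\lfloor N/L\rfloor$ entries equal to $\lambda$ and the rest zero. Give the protocol the inputs
$$Q_j=I+LW_j,\qquad q_j=LA_j^{\rm T}y_j/\sqrt N.$$
Then $\sqrt N u_*$ is the posterior mean of $x$ given all the data.

The posterior is Gaussian with covariance $(I+\sum_jW_j)^{-1}$. Let $m_N\in[1/\kappa,1]$ be the normalized trace of this covariance. Every estimate of bounded norm satisfies
$$\|\hat x-x\|^2\approx m_N+\|\hat x-\sqrt Nu_*\|^2 .$$
Taking $\hat x=0$ shows that $|u_*|\le1$ whp. Taking the estimates of Theorem 1(a) shows that $m_N\le D$ whp, for every $D>D_*$.

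Put $c_0=D_*(1-D_*)$. The claim is trivial unless $\varepsilon<c_0$. The estimate $\sqrt N\hat u$ has error at most $D_*+\varepsilon+o(1)$ with probability at least $2/3-o(1)$. By Theorem 1(b) and the continuity of (15),
$$\liminf_{N\to\infty}\,(B_N/N)\log2\ge R(D_*+\varepsilon).$$

Concavity gives $\Gamma(s)\le|\Gamma'(s_*)|(s_*-s)$. For $D=D_*+\varepsilon$, the upper limit of the integral in (15) is within $\varepsilon/(LD_*^2)$ of $s_*=(1-D_*)/(LD_*)$. Hence
$$R(D_*+\varepsilon)\ge\frac L{2|\Gamma'(s_*)|}\log\frac{c_0}\varepsilon .$$

It remains to evaluate the coefficient. Here $\gamma(p)=p\lambda/(Lp+(L-1)\lambda)$. At $p=1+(L-1)s_*$, the fixed-point equation reads $\lambda=Ls_*p$. It gives $|\Gamma'(s_*)|=(2p-1)/p^2$ and
$$2p-1=\chi:=\sqrt{1+4(L-1)(\kappa-1)/L^2}.$$
Therefore
$$\frac L{2|\Gamma'(s_*)|}=\frac{L(\chi+1)^2}{8\chi}\ge\frac{L(\chi+2)}8\ge\frac{L+\sqrt{(L-1)(\kappa-1)}}4.\qquad∎$$
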